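\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for accelerated\\ Krylov subspace eigenvalue solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

In this paper, we give a short proof of the convergence theorem of Baker and Pollock for Rayleigh-Ritz iterations on a symmetric definite pencil, where each subspace contains the current Ritz vectors and the residuals of an auxiliary sequence. The proof reduces to the discriminant of one scalar quadratic and needs no separate treatment of repeated Ritz values. The hypothesis of the theorem, that the auxiliary pairs match the Ritz pairs in the limit along a subsequence, has to be made precise. We take the match along common indices. One matched limit point then makes the limiting Ritz value an eigenvalue, and the whole residual sequence tends to zero if every limit point is matched. Two examples show that the looser readings allowed by the printed statement are false. We also prove convergence of the depth-1 and Nesterov-like methods for $-1/2<\inf\beta_k\le\sup\beta_k<\infty$, and of the heavy-ball-like method for $\sup|\beta_k|<1$, where $\beta_k$ is the momentum parameter.

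\section{Introduction}

Let $A,B\in\mathbb{R}^{n\times n}$ be symmetric with $B$ positive definite. Many methods for the smallest eigenvalues of $Ax=\lambda Bx$ repeat a single step: enlarge the span of the current approximate eigenvectors by some search directions, then apply the Rayleigh-Ritz procedure. The Ritz values decrease, so they have limits. The main task of a convergence proof is to show that these limits are eigenvalues.

In 2002, Golub and Ye proved this for their inverse-free Krylov subspace method \cite{GY}. Quillen and Ye extended the result to block iterations whose subspaces contain the Ritz vectors and their residuals \cite{Q,QY}. In 2026, Baker and Pollock replaced the residuals by directions $(A-\theta B)y$ built from auxiliary pairs $(\theta,y)$, in order to treat methods with momentum \cite[Theorem 1]{BP}. Their proof follows that of Golub, Ye and Quillen and argues by contradiction. It takes a limit of the whole block, reduces to distinct limiting Ritz values, counts the negative eigenvalues of a bordered matrix, and returns to the iteration through continuity of the eigenvalues of projected pencils. A single vector argument of the same kind appears in \cite[Theorem 2.1]{BL}.

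A second approach goes back to the analysis of Davidson's method by Crouzeix, Philippe and Sadkane \cite{CPS}, later used by Aishima \cite{Ai}. It controls the component of the residual in the search space by the change in the Ritz values. As we recall the argument of \cite{CPS}, it does so for $B=I$ by comparing the trace and Frobenius norm of an arrowhead matrix with its eigenvalues. The sum of the Ritz values is also the measure of progress used by Ovtchinnikov \cite{Ov}. Our Lemma 1 is an estimate of this type, and we claim no novelty for the idea.

Our contribution is a direct derivation of such an estimate, and the observation that the theorem of \cite{BP} follows from it by taking one limit. We move one Ritz vector along a line and keep the others fixed. The resulting trace cannot be smaller than the one found by Rayleigh-Ritz, which says that a certain scalar quadratic is nonnegative. No bordered matrix is analyzed, no eigenvalue perturbation result is used, and multiplicities play no role. Beyond the spectral theorem, the only result we quote is Cauchy interlacing.

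One qualification is necessary. Read literally, the statement printed in \cite{BP} is false. It does not require its two subsequences to have the same indices, and it draws a conclusion about a whole sequence from an assumption on one subsequence. We prove both conclusions under the hypothesis in the form used by the proof in \cite{BP}. We also show which conclusions survive when either requirement is dropped.

The paper proceeds as follows. Section 2 recalls the generic eigensolver and the statement from \cite{BP}. Section 3 proves the theorem and then treats the three accelerated methods. Section 4 gives the two counterexamples.

\section{Background}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(A,B)$. We write $\|x\|$ for the Euclidean norm, $\|x\|_B=\sqrt{x^TBx}$, and $\rho(x)=x^TAx/x^TBx\in[\lambda_1,\lambda_n]$ for $x\ne0$.

\subsection{Rayleigh-Ritz projection}

Let the columns of $Z$ be a $B$-orthonormal basis of a subspace $S$. The Ritz values $\mu_1(S)\le\mu_2(S)\le\cdots$ are the eigenvalues of $Z^TAZ$. The Ritz vectors are the images under $Z$ of corresponding orthonormal eigenvectors, so they are $B$-orthonormal. Every Ritz pair $(\mu,x)$ satisfies $s^T(A-\mu B)x=0$ for all $s\in S$.

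The Cauchy interlacing theorem \cite[Section 4.3]{HJ} states that if $H$ is symmetric and $Q$ has orthonormal columns, then the $j^{th}$ smallest eigenvalue of $Q^THQ$ is at least that of $H$. In our notation,
\begin{equation}\label{eq:interlace}
\mu_j(S)\le\mu_j(V)\qquad\text{for } V\subseteq S,\quad 1\le j\le\dim V.
\end{equation}
If $z_1,\dots,z_b\in S$ are nonzero and $B$-orthogonal, then $\sum_j\rho(z_j)$ is the trace of the projected matrix for $V=\spn\{z_1,\dots,z_b\}$. Summing \eqref{eq:interlace} therefore gives Fan's inequality \cite{Fan},
\begin{equation}\label{eq:fan}
\sum_{j=1}^b\mu_j(S)\le\sum_{j=1}^b\rho(z_j).
\end{equation}

\subsection{Generic eigensolver}

Algorithm 2.1 is the scheme of \cite{QY}, with the current Ritz vectors kept in the subspace.

\begin{algorithm}[h!]
\caption{Generic eigensolver}
\textbf{Input:} $A$, $B$, and $B$-orthonormal vectors $x_1^{(0)},\dots,x_b^{(0)}$ with $\rho_i^{(0)}=\rho(x_i^{(0)})$.
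\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Choose a subspace $S^{(k)}$ containing $x_1^{(k)},\dots,x_b^{(k)}$.
\State For $1\le i\le b$, set $\rho_i^{(k+1)}=\mu_i(S^{(k)})$ and let $x_i^{(k+1)}$ be the corresponding Ritz vector.
\EndFor
\end{algorithmic}
\end{algorithm}

From now on let $k\ge1$. The residuals $r_i^{(k)}=(A-\rho_i^{(k)}B)x_i^{(k)}$ satisfy
\begin{equation}\label{eq:galerkin}
s^Tr_i^{(k)}=0\qquad\text{for all } s\in S^{(k-1)},\text{ in particular for } s=x_1^{(k)},\dots,x_b^{(k)}.
\end{equation}
The span of $x_1^{(k)},\dots,x_b^{(k)}$ has Ritz values $\rho_1^{(k)},\dots,\rho_b^{(k)}$ and lies in $S^{(k)}$. By \eqref{eq:interlace}, $\lambda_1\le\rho_i^{(k+1)}\le\rho_i^{(k)}$. Hence each limit $\hat\lambda_i=\lim_k\rho_i^{(k)}$ exists, and
\begin{equation}\label{eq:delta}
0\le\delta_k:=\sum_{j=1}^b\left(\rho_j^{(k)}-\rho_j^{(k+1)}\right)\longrightarrow0.
\end{equation}

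\subsection{The statement of Baker and Pollock}

Theorem 1 of \cite{BP} concerns sequences $y_i^{(k)}\in\mathbb{R}^n$ and $\theta_i^{(k)}\in\mathbb{R}$ for which
\begin{equation}\label{eq:direction}
s_i^{(k)}:=(A-\theta_i^{(k)}B)y_i^{(k)}\in S^{(k)}\qquad\text{for all }k.
\end{equation}
For each $i$, it assumes that along some indices $\theta_i^{(k)}\to\hat\lambda_i$ and $y_i^{(k)}$ tends to a nonzero multiple of a limit point of $x_i^{(k)}$. It concludes that $\hat\lambda_i$ is an eigenvalue and that $\|(A-\hat\lambda_iB)x_i^{(k)}\|\to0$.

The proof in \cite{BP} starts from an unspecified convergent subsequence of Ritz vectors, and it passes to the limit in $x_i^{(k)}$ and $y_i^{(k)}$ along the same indices. Accordingly, we call a limit point $\hat x$ of $x_i^{(k)}$ \emph{matched} if there are indices $n_k\to\infty$ and a scalar $c\ne0$ such that
\begin{equation}\label{eq:matched}
x_i^{(n_k)}\to\hat x,\qquad y_i^{(n_k)}\to c\hat x,\qquad\theta_i^{(n_k)}\to\hat\lambda_i.
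\end{equation}

\section{Analysis of convergence}

We first show that a step with a small decrease $\delta_k$ must have residuals nearly orthogonal to its subspace.

\begin{lemma}
In Algorithm 2.1, for all $k\ge1$, $1\le i\le b$ and $s\in S^{(k)}$,
\[
\left(s^Tr_i^{(k)}\right)^2\le(\lambda_n-\lambda_1)\,\delta_k\,\|s\|_B^2.
\]
\end{lemma}

\begin{proof}
We omit the superscript $(k)$. Subtract from $s$ its $B$-orthogonal projection onto $\spn\{x_1,\dots,x_b\}$. This keeps $s$ in $S$, does not change $s^Tr_i$ by \eqref{eq:galerkin}, and does not increase $\|s\|_B$. We may thus assume $s$ is $B$-orthogonal to every $x_j$.

For $t\in\mathbb{R}$, replace $x_i$ by $z=x_i+ts$ in the list $x_1,\dots,x_b$. The vectors remain nonzero, $B$-orthogonal and in $S$, so \eqref{eq:fan} gives $\rho(z)\ge\rho_i-\delta_k$. Hence $\rho(z)\ge\mu:=\max\{\rho_i-\delta_k,\lambda_1\}$, and
\begin{align*}
0\le z^T(A-\mu B)z&=(\rho_i-\mu)+2t\,s^Tr_i+t^2\,s^T(A-\mu B)s\\
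&\le\delta_k+2t\,s^Tr_i+t^2(\lambda_n-\lambda_1)\|s\|_B^2.
\end{align*}
The last polynomial is nonnegative for all $t$, so its discriminant is at most zero. This is the claimed inequality.
\end{proof}

\begin{theorem}
In Algorithm 2.1, fix $i\in\{1,\dots,b\}$ and suppose \eqref{eq:direction} holds.
\begin{enumerate}
\item[(a)] If $x_i^{(k)}$ has a matched limit point $\hat x$, then $\hat\lambda_i$ is an eigenvalue of $(A,B)$ with eigenvector $\hat x$, and $\|(A-\hat\lambda_iB)x_i^{(n_k)}\|\to0$ along the indices in \eqref{eq:matched}.
\item[(b)] If every limit point of $x_i^{(k)}$ is matched, then $\hat\lambda_i$ is an eigenvalue and $\|(A-\hat\lambda_iB)x_i^{(k)}\|\to0$ along the whole sequence.
\end{enumerate}
\end{theorem}

Applying the theorem to each $i$ gives the block statement of \cite{BP}, although nothing is required here of the other $b-1$ search directions. For $y_i^{(k)}=x_i^{(k)}$ and $\theta_i^{(k)}=\rho_i^{(k)}$ every limit point is matched, and (b) recovers Lemma 2.1.2 of \cite{Q}.

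\begin{proof}
(a) Let $\hat r=(A-\hat\lambda_iB)\hat x$. By \eqref{eq:matched}, $r_i^{(n_k)}\to\hat r$ and $s_i^{(n_k)}\to c\hat r$. Take $s=s_i^{(n_k)}$ in Lemma 1 at step $n_k$ and let $k\to\infty$. By \eqref{eq:delta} we obtain $c^2\|\hat r\|^4\le0$, so $\hat r=0$. Since $\|\hat x\|_B=1$, the pair $(\hat\lambda_i,\hat x)$ is an eigenpair.

(b) The vectors $x_i^{(k)}$ lie in the compact set $\|x\|_B=1$. Every subsequence thus has a further subsequence that converges, and by (a) its limit is a nonzero null vector of $A-\hat\lambda_iB$. Both assertions follow.
\end{proof}

\subsection{Application to the accelerated methods}

Fix $i$ and write $x_k,y_k,\rho_k,\theta_k,r_k,s_k,\hat\lambda$ for the quantities with subscript $i$. The methods of \cite{BP} are instances of Algorithm 2.1 satisfying \eqref{eq:direction}, with $y_0=x_0$, $\theta_0=\rho_0$ and
\[
\begin{array}{lll}
\text{depth-1:}&y_k=x_k+\beta_k(x_k-x_{k-1}),&\theta_k=\rho_k,\\
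\text{Nesterov-like:}&y_k=x_k+\beta_k(x_k-x_{k-1}),&\theta_k=\rho(y_k),\\
\text{heavy-ball-like:}&y_k=x_k+\beta_ky_{k-1},&\theta_k=\rho_k.
\end{array}
\]
The verification of the subsequence hypothesis in \cite{BP} treats consecutive iterates as having the same limit, which is not established there. Lemma 1 lets us bypass this point.

\begin{theorem}
Suppose $-1/2<\inf\beta_k\le\sup\beta_k<\infty$ for the depth-1 or Nesterov-like method, or $\sup|\beta_k|<1$ for the heavy-ball-like method. Then $\hat\lambda$ is an eigenvalue of $(A,B)$ and $\|(A-\hat\lambda B)x_k\|\to0$.
\end{theorem}

Let $M=A-\hat\lambda B$ and $g_k=Mx_k$. Since $\|x_k\|_B=1$, it suffices to prove $g_k\to0$. In each case we check that $y_k$ is bounded and $\theta_k\to\hat\lambda$. Then $r_k=g_k+o(1)$ and $s_k=My_k+o(1)$, and all these vectors are bounded. Lemma 1 gives $r_k^Ts_k\to0$, and \eqref{eq:galerkin} gives $r_k^Ts_{k-1}=0$. Therefore
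\begin{equation}\label{eq:two}
g_k^TMy_k\to0,\qquad g_k^TMy_{k-1}\to0.
\end{equation}

\subsubsection{Depth-1 extrapolation}

Here $y_k$ is bounded and $\theta_k=\rho_k\to\hat\lambda$. The first limit in \eqref{eq:two} reads
\[
(1+\beta_k)\|g_k\|^2=\beta_k\,g_k^Tg_{k-1}+o(1).
\]
The $\beta_k$ lie in a compact subset of $(-1/2,\infty)$, so $q=\sup_k|\beta_k|/(1+\beta_k)<1$. Dividing by $1+\beta_k$ shows that the finite number $L=\limsup\|g_k\|$ satisfies $L^2\le qL^2$. Thus $g_k\to0$.

\subsubsection{Nesterov-like}

The previous argument applies once we know $\theta_k\to\hat\lambda$. By \eqref{eq:galerkin}, $r_k$ is orthogonal to both $x_k$ and $x_{k-1}$, so
\[
(\theta_k-\rho_k)\|y_k\|_B^2=y_k^T(A-\rho_kB)y_k=\beta_k^2(\rho_{k-1}-\rho_k)\to0.
\]
Also $\|y_k\|_B\ge1+\beta_k-|\beta_k|=\min\{1,1+2\beta_k\}$, which is bounded away from zero. Hence $\theta_k-\rho_k\to0$.

\subsubsection{Heavy-ball-like}

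By induction $\|y_k\|_B\le1/(1-\sup_j|\beta_j|)$, and $\theta_k=\rho_k\to\hat\lambda$. Since $x_k=y_k-\beta_ky_{k-1}$, \eqref{eq:two} gives
\[
\|g_k\|^2=g_k^TMy_k-\beta_k\,g_k^TMy_{k-1}\to0.
\]
This completes the proof of Theorem 2.\qed

\medskip
Theorem 2 covers every fixed $\beta\in[0,1)$ and the safeguarded parameters of \cite{BP}, provided $\beta_{max}<1$ in the heavy-ball-like case. It does not require $\beta_k$ to converge. The discussion following Theorem 1 in \cite{BP} also admits arbitrary bounded $\beta_k$ for the first two methods, and the limit $\beta_k\to-1$ for the third. We make no claim outside the ranges of Theorem 2. Note that $\beta_k=-1/2$ and $x_k=-x_{k-1}$ give $y_k=0$ in the first two methods, so that the search direction disappears.

\section{Examples}

We now show that the looser readings of the hypothesis do not suffice. In both examples $B=I$, $b=1$, $\rho_k=1/(k+2)$ and $\theta_k=0$, so that $\theta_k=\hat\lambda=0$. The smallest Ritz value is simple at each step, so the failures are not caused by ties. We write $e_j$ for the standard basis vectors.

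\subsection{Example 1}

One matched limit point does not force the whole residual sequence to tend to zero. Let $A=\diag(0,1,-1,1)$ and
\[
x_k=\begin{cases}\sqrt{1-\rho_k}\,e_1+\sqrt{\rho_k}\,e_2,&k\text{ even},\\[4pt]
\sqrt{(1-\rho_k)/2}\,e_3+\sqrt{(1+\rho_k)/2}\,e_4,&k\text{ odd},\end{cases}
\qquad S^{(k)}=\spn\{x_k,x_{k+1}\}.
\]
Each $x_k$ is a unit vector with $\rho(x_k)=\rho_k$. Consecutive vectors lie in orthogonal invariant planes of $A$, so the projected matrix is $\diag(\rho_k,\rho_{k+1})$. Its smallest Ritz pair is $(\rho_{k+1},x_{k+1})$, and we have a run of Algorithm 2.1.

Let $\ell$ be the odd member of $\{k,k+1\}$ and set $y_k=e_1+\rho_kAx_\ell$. Then $Ay_k=\rho_kx_\ell\in S^{(k)}$, so \eqref{eq:direction} holds. Since $y_k\to e_1$ and $x_{2k}\to e_1$, the limit point $e_1$ is matched. However, $\|(A-\hat\lambda B)x_k\|=1$ for every odd $k$.

\subsection{Example 2}

Without common indices, the limit need not be an eigenvalue. Let $A=\diag(-1,1,-1,1,-1,1)$. For $k\ge-1$, let $j\in\{0,1,2\}$ be congruent to $k$ modulo $3$ and define
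\[
x_k=\sqrt{(1-\rho_k)/2}\,e_{2j+1}+\sqrt{(1+\rho_k)/2}\,e_{2j+2}.
\]
For $k\ge0$, set $y_k=x_{k-1}$ and $S^{(k)}=\spn\{Ax_{k-1},x_k,x_{k+1}\}$, so that \eqref{eq:direction} holds. As $A^2=I$, the three spanning vectors have unit length and Rayleigh quotients $\rho_{k-1},\rho_k,\rho_{k+1}$. They lie in mutually orthogonal invariant planes, so the projected matrix is $\diag(\rho_{k-1},\rho_k,\rho_{k+1})$. Again we have a run of Algorithm 2.1.

The sequences $x_k$ and $y_k$ have exactly the same limit points. Yet $\hat\lambda=0$ is not an eigenvalue of $A$, and $\|(A-\hat\lambda B)x_k\|=1$ for all $k$.

\section{Conclusion}

We derived the convergence theorem of Baker and Pollock, with its subsequences taken along common indices, from Fan's inequality and the discriminant of a scalar quadratic. One matched limit point yields an eigenvalue, and matching every limit point yields convergence of the whole residual sequence. The examples show that the second conclusion can fail when only one limit point is matched, and that both can fail without common indices. The same estimate proves convergence of the three accelerated methods in the parameter ranges of Theorem 2. As in \cite{BP}, the limit $\hat\lambda_i$ is shown to be some eigenvalue of the pencil, not necessarily $\lambda_i$.

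\end{document}
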